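\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\bs{\cl B}}
\newcommand{\Ac}{\bs{\cl A}^{\rm c}}
\newcommand{\Hm}{\bs H}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Recovery in Interferometric Lensless Imaging:\\[1mm]
\LARGE A Short Proof by Core Elimination and Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lensless imager built on a multicore fiber records rank-one projections of a
matrix of Fourier coefficients of the sample. Leblanc, Hofer, Sivankutty,
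Rigneault and Jacques showed that, when these coefficients satisfy a restricted
isometry property, $\cl O(K\ln(eN/K))$ random-phase illuminations suffice for
the stable and robust recovery of all $K$-sparse images of $N$ pixels. We give
a short, self-contained proof of this result from two elementary facts. The
first is an exponential moment bound, obtained by eliminating one fiber core at
a time. It replaces the Hanson--Wright inequality. The second bounds the error
made in rounding an image to a grid. It replaces both the recursive covering
argument and the block decomposition of the reconstruction error. The sample
complexity and the exponentially small failure probability are preserved, and
the isometry and error constants are no worse. The proof also shows exactly
which phase distributions are admissible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In lensless imaging with a multicore fiber (MCF), a modulator assigns a random
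phase to each of $Q$ cores. The light leaving the cores forms a speckle on the
sample, and a single detector integrates the response. Leblanc \emph{et
al.}~\cite{LHSRJ} identified each such measurement with a symmetric rank-one
projection (SROP) of an \emph{interferometric matrix}, whose entries are
Fourier coefficients of the image.

Their main theoretical result has two parts. The centered measurements obey an
$\ell_2/\ell_1$ restricted isometry property (RIP) with high
probability~\cite[Prop.~2]{LHSRJ}, and this property makes $\ell_1$
minimization instance optimal~\cite[Prop.~1]{LHSRJ}. We prove both parts using
only convexity, counting, and the inequalities of H\"older and Markov.

\subsection{Related works}

The proof of the RIP in~\cite{LHSRJ} goes through four lemmata and a corollary.
Its key estimate, that one SROP is sub-exponential with a non-degenerate first
moment, is adapted from Chen, Chi and Goldsmith~\cite{CCG}, where it rests on
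the Hanson--Wright inequality. Bernstein's inequality is then applied twice,
and a volumetric covering with a recursion, as in~\cite{BDDW}, makes the bound
uniform. Instance optimality is proved separately, by cutting the error into
sorted blocks as in~\cite{Candes}. An earlier $\ell_1$ isometry, for matrices
with independent sub-exponential entries, is due to Foucart and Lai~\cite{FL}.
The results of~\cite{LHSRJ} have since been carried over to
radio-interferometry~\cite{LWJ}.

The standard proof of the Hanson--Wright inequality combines decoupling with a
Gaussian comparison~\cite{RV}. Ziemann~\cite{Ziemann} avoids decoupling: he
replaces the coordinates by Gaussians one at a time and then diagonalizes the
Gaussian form. Sk\'orski~\cite{Skorski} obtains sharp constants from a
coordinatewise Gaussian comparison. Our Lemma~\ref{lem:exp} starts with the
same conditioning step as~\cite{Ziemann}, but absorbs the resulting square into
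the matrix. No Gaussian variable or eigenvalue is then needed. The conclusion
is weaker than the Hanson--Wright inequality, and sufficient here.

Our Lemma~\ref{lem:round} is a form of the sparse representation of a polytope
of Cai and Zhang~\cite{CZ}, who used it in place of sorted blocks under the
$\ell_2/\ell_2$ RIP. Testing a random operator on lattice points is a classical
device in the study of random graphs~\cite{FKS,FO}. We keep the usual plan of
concentration followed by a union bound~\cite{BDDW}, the classical
fourth-moment and Chernoff arguments, and the triangle inequality by
which~\cite{LHSRJ} handles the centering.

\subsection{Contributions}

\noindent\textbf{Core elimination}: Averaging over the phase of one core adds a
rank-one term to the matrix of the other cores. For a small matrix, this term
adds less to the Frobenius norm than deleting the core removes. An induction of
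a few lines thus gives the only tail estimate that we use.

\noindent\textbf{One rounding lemma for both propositions}: The rounding errors
that we meet are convex combinations of sparse sign vectors. Since these are
themselves integer images, the RIP passes from integer images to all sparse
images in one step. The same lemma gives instance optimality.

\noindent\textbf{Admissible phases}: The proof in~\cite{LHSRJ} uses
$\E\alpha^2=0$ for the random core amplitude $\alpha$, a condition that its
statement omits. Ours needs only $|\E\alpha^2|<1$. In the remaining case the
statement is false (Sec.~\ref{sec:rationale}).

\smallskip
\noindent\textbf{Notations and conventions:} We write $\|\cdot\|$ for the
Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The set
$\Sigma_k\subset\R^N$ consists of the vectors with at most $k$ non-zero
entries; sparsity levels are positive integers. The vector $\bs f_K$ keeps $K$
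entries of $\bs f$ of largest modulus, and $\bs f_T$ keeps those indexed by a
set $T$. A matrix is \emph{hollow} if it is Hermitian with zero diagonal, and
$\bs J_{\rm h}$ is $\bs J$ with its diagonal set to zero.

\section{MCF lensless imaging}
\label{sec:model}

We work in the discrete model of~\cite[Sec.~IV]{LHSRJ}. An image is a vector
$\bs f\in\R^N$ on a grid of $N=N_1^2$ pixels covering a field of view of side
$L$. Let $\bs F$ be the unitary 2-D discrete Fourier transform and
$\varpi:=L^2/\sqrt N$. Each pair $(j,l)$ of the $Q\geq2$ cores probes a
frequency $\bs\nu_{jl}=-\bs\nu_{lj}$, called a visibility, which is
proportional to the difference of the two core positions. The interferometric
matrix is the Hermitian matrix with entries
\[
(\bs{\cl I}[\bs f])_{jl}:=\varpi\,(\bs F\bs f)_{\bs\nu_{jl}}.
\]
Given sketching vectors $\bs\alpha_1,\ldots,\bs\alpha_M\in\mathbb C^Q$ and
noise terms $n_m$, the detector returns
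\[
y_m=\bs\alpha_m^*\,\bs{\cl I}[\bs f]\,\bs\alpha_m+n_m,\qquad 1\leq m\leq M.
\]

\section{Image reconstruction}
\label{sec:rec}

\subsection{Working assumptions}

Fix a sparsity level $K_0\leq N$.

\begin{assumption}[Visibilities]\label{h:vis}
The $\bs\nu_{jl}$ with $j\neq l$ are distinct non-zero points of the frequency
grid. They form a set $\cl V_0$ of size $Q(Q-1)$.
\end{assumption}

\begin{assumption}[Fourier RIP at level $K_0$]\label{h:rip}
For all $\bs v\in\Sigma_{K_0}$,
\[
\tfrac12\|\bs v\|^2\leq\frac{N}{|\cl V_0|}\sum_{\bs\nu\in\cl V_0}
|(\bs F\bs v)_{\bs\nu}|^2\leq\tfrac32\|\bs v\|^2 .
\]
\end{assumption}

\begin{assumption}[Random phases]\label{h:phase}
The entries of $\bs\alpha_1,\ldots,\bs\alpha_M$ are independent copies of a
random variable $\alpha$ with $|\alpha|=1$, $\E\alpha=0$ and
$\eta:=1-|\E\alpha^2|^2>0$.
\end{assumption}

\subsection{Rationale of the assumptions}
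\label{sec:rationale}

Assumption~\ref{h:vis} is A.3 of~\cite{LHSRJ}. Assumption~\ref{h:rip} is what
A.5 of that paper postulates, for the distortion $\delta=1/2$, once
$Q(Q-1)\geq4K_0\,{\rm plog}(N,K_0,\delta)$ for a polylogarithmic factor
${\rm plog}$. This is the only role of the condition on $Q$ there. Its
assumptions A.1 and A.2 serve to derive the discrete model, and A.4 (exact
sparsity of $\bs f$) is not needed.

Assumption~\ref{h:phase} is A.6 of~\cite{LHSRJ} together with $\eta>0$, whereas
the proof given there takes $\eta=1$~\cite[Lemma~4]{LHSRJ}. The condition
$\eta>0$ cannot be dropped. If $\eta=0$, then $\alpha^2$ is almost surely
constant, so each $\bs\alpha_m$ is a real vector up to a global phase. Take a
pixel $\bs x\neq-\bs x$ modulo $N_1$ and the $2$-sparse image
$\bs v=\bs e_{\bs x}-\bs e_{-\bs x}$. Its Fourier transform is purely
imaginary, so the Hermitian matrix $\bs{\cl I}[\bs v]$ is antisymmetric and
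$\bs\alpha_m^*\bs{\cl I}[\bs v]\bs\alpha_m=0$ for every $m$. No arrangement of
the cores can then distinguish $\bs v$ from $\bs0$.

\subsection{Debiased sensing model}

Let $\bs y^{\rm c}$ and $\bs n^{\rm c}$ be the measurement and noise vectors
minus their empirical means. For a Hermitian matrix $\bs J$, put
\[
\Ac(\bs J):=\Big(\bs\alpha_m^*\bs J\bs\alpha_m
-\frac1M\sum_{i=1}^M\bs\alpha_i^*\bs J\bs\alpha_i\Big)_{m=1}^M .
\]
Since $|\alpha|=1$, the diagonal of $\bs J$ adds the same amount to every SROP
and cancels. Hence
\[
\bs y^{\rm c}=\B(\bs f)+\bs n^{\rm c},\qquad
\B(\bs v):=\Ac(\bs{\cl I}[\bs v]_{\rm h}).
\]
With $\beta:=\varpi\sqrt{|\cl V_0|/N}$, Assumptions~\ref{h:vis} and~\ref{h:rip}
give
\begin{equation}\label{eq:frob}
\sqrt{\tfrac12}\,\beta\|\bs v\|\leq\|\bs{\cl I}[\bs v]_{\rm h}\|_F
\leq\sqrt{\tfrac32}\,\beta\|\bs v\|,\quad\bs v\in\Sigma_{K_0}.
\end{equation}

\subsection{Reconstruction analysis}

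Given $\epsilon\geq\|\bs n^{\rm c}\|_1$, the image is estimated by any solution
\begin{equation}\label{eq:bpdn}
\tilde{\bs f}\in\operatorname*{arg\,min}_{\bs v\in\R^N}\|\bs v\|_1
\quad\text{s.t.}\quad\|\bs y^{\rm c}-\B(\bs v)\|_1\leq\epsilon .
\end{equation}
We say that $\B$ has the RIP$_{\ell_2/\ell_1}(\Sigma_k,{\sf m}_k,{\sf M}_k)$ if
\[
{\sf m}_k\|\bs v\|\leq\tfrac1M\|\B(\bs v)\|_1\leq{\sf M}_k\|\bs v\|,
\qquad\bs v\in\Sigma_k .
\]
The first proposition is deterministic. It is proved in
Appendix~\ref{app:opt}.

\begin{proposition}[Instance optimality]\label{prop:opt}
Let $K'>2K$. Suppose that $\B$ has the
RIP$_{\ell_2/\ell_1}(\Sigma_k,{\sf m}_k,{\sf M}_k)$ for $k\in\{K',K+K'\}$, and
that
\begin{equation}\label{eq:gap}
{\sf m}_{K+K'}-{\sf M}_{K'}\sqrt{K/K'}\geq\gamma>0 .
\end{equation}
Then, for every $\bs f\in\R^N$ and every noise with
$\|\bs n^{\rm c}\|_1\leq\epsilon$,
\[
\|\bs f-\tilde{\bs f}\|\leq C_0\frac{\|\bs f-\bs f_K\|_1}{\sqrt{K'}}
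+D_0\frac{\epsilon}{M},
\]
where $D_0=(2+\sqrt2)/\gamma$ and $C_0={\sf M}_{K'}D_0+2$.
\end{proposition}

These are the constants of~\cite[Prop.~1 and App.~B]{LHSRJ}, where
\eqref{eq:gap} is required with ${\sf m}_{K+K'}/\sqrt2$ in place of
${\sf m}_{K+K'}$.

As in~\cite{LHSRJ}, let $c_\alpha\in(0,1)$ be any constant, depending only on
the law of $\alpha$, such that
\begin{equation}\label{eq:calpha}
\E|\bs\alpha_1^*\Hm\bs\alpha_1|\geq c_\alpha\|\Hm\|_F
\quad\text{for all hollow }\Hm .
\end{equation}
Appendix~\ref{app:rip} shows that $c_\alpha=\eta^{3/2}/42$ is such a constant,
and proves the second proposition.

\begin{proposition}[RIP$_{\ell_2/\ell_1}$ for $\B$]\label{prop:rip}
There are $C,c>0$, depending only on $c_\alpha$, with the following property.
If Assumptions~\ref{h:vis}--\ref{h:phase} hold and
\begin{equation}\label{eq:M}
M\geq CK_0\ln(eN/K_0),
\end{equation}
then, with probability at least $1-4e^{-cM}$,
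\begin{equation}\label{eq:rip}
\tfrac{c_\alpha}{4}\beta\|\bs v\|\leq\tfrac1M\|\B(\bs v)\|_1
\leq\tfrac{11}{5}\beta\|\bs v\|\quad\text{for all }\bs v\in\Sigma_{K_0}.
\end{equation}
\end{proposition}

The corresponding constants in~\cite[Prop.~2]{LHSRJ} are
$\frac{c_\alpha}{3\sqrt2}<\frac{c_\alpha}{4}$ and $\frac83>\frac{11}5$.
Together, the two propositions give the recovery guarantee.

\begin{theorem}[Image recovery]\label{thm:main}
Let $K'\geq500K/c_\alpha^2$ and $K_0=K+K'$. Under
Assumptions~\ref{h:vis}--\ref{h:phase} and~\eqref{eq:M}, with probability at
least $1-4e^{-cM}$, the bound
\[
\|\bs f-\tilde{\bs f}\|\leq\frac{53}{c_\alpha}\,
\frac{\|\bs f-\bs f_K\|_1}{\sqrt{K'}}+\frac{23}{c_\alpha\beta}\,
\frac{\epsilon}{M}
\]
holds simultaneously for all $\bs f\in\R^N$ and all noises with
$\|\bs n^{\rm c}\|_1\leq\epsilon$.
\end{theorem}

\begin{proof}
We have $\sqrt{K/K'}\leq c_\alpha/22$. On the event~\eqref{eq:rip},
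Prop.~\ref{prop:opt} therefore applies with
$\gamma=(\frac14-\frac1{10})c_\alpha\beta$.
\end{proof}

In~\cite{LHSRJ}, this bound is stated for $K'>1024K/c_\alpha^2$, with
$16(2+\sqrt2)>54$ in place of $53$. The noise factor has the same order,
$1/\beta=\cl O(N/(L^2Q))$.

\section{Conclusion and Perspectives}

The recovery guarantee for MCF lensless imaging follows from one induction on
the cores and one rounding lemma, for every centered phase distribution that
is not supported on two antipodal points.

The Fourier structure enters only through~\eqref{eq:frob}. The proof thus
applies to any real-linear map from images to hollow matrices that satisfies
this inequality. As in~\cite{LHSRJ}, the Fourier RIP is a hypothesis on the
fiber, and we do not verify it for a given arrangement such as Fermat's spiral.

\appendices

\section{Proof of Proposition~\ref{prop:opt}}
\label{app:opt}

The following lemma is used in both appendices.

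\begin{lemma}[Rounding errors]\label{lem:round}
Let $p$ be a seminorm on $\R^N$ such that $p(\bs u)\leq b\|\bs u\|$ for all
$\bs u\in\Sigma_k\cap\{0,\pm1\}^N$. If $\|\bs r\|_\infty\leq\theta$ and
$\|\bs r\|_1\leq k\theta$, then
\[
\|\bs r\|\leq\theta\sqrt k\qquad\text{and}\qquad p(\bs r)\leq b\,\theta\sqrt k .
\]
\end{lemma}

\begin{proof}
We may take $\theta=1$. The two constraints define a polytope, and by convexity
it suffices to treat its vertices. A point with two non-integer entries is not
a vertex, since a small amount of modulus can be moved from either entry to the
other. A point with exactly one non-integer entry has $\|\bs r\|_1<k$, so that
entry can be moved in both directions. Every vertex thus lies in
$\Sigma_k\cap\{0,\pm1\}^N$, where both bounds hold.
\end{proof}

We now prove Prop.~\ref{prop:opt}. Put $p:=\frac1M\|\B(\cdot)\|_1$,
$\bs h:=\tilde{\bs f}-\bs f$, $\sigma:=\|\bs f-\bs f_K\|_1$ and
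$\rho:=\sqrt{K/K'}$, and let $T$ index the $K$ entries kept in $\bs f_K$. Both
$\bs f$ and $\tilde{\bs f}$ are feasible in~\eqref{eq:bpdn}, and
$\|\bs f+\bs h\|_1\leq\|\bs f\|_1$. The triangle inequality then gives
\[
p(\bs h)\leq2\epsilon/M,\qquad
\|\bs h_{T^c}\|_1\leq\|\bs h_T\|_1+2\sigma .
\]
Round the entries of $\bs h$ outside $T$ toward zero, to multiples of
$\theta:=\|\bs h_{T^c}\|_1/K'$, and call the result $\bs z$ (if $\theta=0$, let
$\bs z=\bs h$). At most $K'$ of these entries survive, so
$\bs z\in\Sigma_{K+K'}$. Since $\bs z_T=\bs h_T$,
\begin{equation}\label{eq:tau}
\tau:=\theta\sqrt{K'}\leq\rho\|\bs z\|+2\sigma/\sqrt{K'} .
\end{equation}
Lemma~\ref{lem:round} applies to $\bs h-\bs z$ with $k=K'$ and
$b={\sf M}_{K'}$. It yields $\|\bs h\|\leq\|\bs z\|+\tau$ and
\[
{\sf m}_{K+K'}\|\bs z\|\leq p(\bs z)\leq2\epsilon/M+{\sf M}_{K'}\tau .
\]
Inserting~\eqref{eq:tau} in both inequalities and using~\eqref{eq:gap}, we get
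\[
\|\bs h\|\leq(1+\rho)\|\bs z\|+\frac{2\sigma}{\sqrt{K'}},\qquad
\gamma\|\bs z\|\leq\frac{2\epsilon}{M}+\frac{2{\sf M}_{K'}\sigma}{\sqrt{K'}} .
\]
The proposition follows because $2(1+\rho)\leq2+\sqrt2$.\qed

\section{Proof of Proposition~\ref{prop:rip}}
\label{app:rip}

We first bound a single SROP.

\begin{lemma}[Core elimination]\label{lem:exp}
Let $\bs\alpha\in\mathbb C^Q$ have independent centered entries of modulus one.
If $\Hm$ is hollow and $\|\Hm\|_F\leq1/4$, then
\[
\E\exp(\bs\alpha^*\Hm\bs\alpha)\leq\exp\|\Hm\|_F .
\]
\end{lemma}

\begin{proof}
We use induction on $Q$. For $Q=1$ we have $\Hm=0$. For $Q>1$, write
\[
\Hm=\begin{pmatrix}\bs G&\bs a\\ \bs a^*&0\end{pmatrix},\qquad
\bs\alpha=\begin{pmatrix}\bs u\\ \omega\end{pmatrix},
\]
so that
$\bs\alpha^*\Hm\bs\alpha=\bs u^*\bs G\bs u+2\Re(\bar\omega\,\bs a^*\bs u)$. By
convexity, a centered real variable $X$ with $|X|\leq s$ satisfies
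$\E e^X\leq\cosh s\leq e^{s^2/2}$. Averaging over $\omega$ thus gives
\[
\E\,e^{\bs\alpha^*\Hm\bs\alpha}
\leq\E\,e^{\bs u^*\bs G\bs u+2|\bs a^*\bs u|^2}
=e^{2\|\bs a\|^2}\,\E\,e^{\bs u^*\Hm'\bs u},
\]
where $\Hm':=\bs G+2(\bs a\bs a^*)_{\rm h}$ and the equality uses $|u_j|=1$.
Since $\|\Hm\|_F+\|\bs G\|_F\leq1/2$,
\[
4\|\bs a\|^2=2\big(\|\Hm\|_F^2-\|\bs G\|_F^2\big)\leq\|\Hm\|_F-\|\bs G\|_F .
\]
Therefore
\[
2\|\bs a\|^2+\|\Hm'\|_F\leq4\|\bs a\|^2+\|\bs G\|_F\leq\|\Hm\|_F .
\]
In particular the induction hypothesis applies to $\Hm'$, and it gives the
claim.
\end{proof}

This one bound controls both the mean and the fluctuations of the measurements.

\begin{lemma}[Concentration for a fixed matrix]\label{lem:conc}
Under Assumption~\ref{h:phase}, \eqref{eq:calpha} holds with
$c_\alpha=\eta^{3/2}/42$. Moreover, for any $c_\alpha\in(0,1)$
satisfying~\eqref{eq:calpha} and any hollow $\Hm$,
\[
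\tfrac45c_\alpha\|\Hm\|_F\leq\tfrac1M\|\Ac(\Hm)\|_1
\leq(\sqrt2+\tfrac15)\|\Hm\|_F
\]
with probability at least $1-4e^{-c_0M}$, where $c_0:=c_\alpha^2/20000$.
\end{lemma}

\begin{proof}
We may assume $\|\Hm\|_F=1$. The variables
$\xi_m:=\bs\alpha_m^*\Hm\bs\alpha_m$ are independent copies of $\xi=2\Re Z$,
where $Z:=\sum_{j<l}H_{jl}\bar\alpha_j\alpha_l$ and the $\alpha_j$ are
independent copies of $\alpha$. In particular $\E\xi=0$.
Lemma~\ref{lem:exp}, applied to $\pm\Hm/4$, gives
\begin{equation}\label{eq:cosh}
\E\cosh(\xi/4)\leq e^{1/4}.
\end{equation}

\emph{Mean.} In the expansions of $|Z|^2$ and $Z^2$, terms involving two
different pairs $j<l$ have mean zero. Hence $\E|Z|^2=\frac12$ and
$|\E Z^2|=|\E\alpha^2|^2\,|\sum_{j<l}H_{jl}^2|\leq\frac{1-\eta}2$, so that
\[
\eta\leq\E\xi^2=2\E|Z|^2+2\Re\,\E Z^2\leq2 .
\]
By~\eqref{eq:cosh}, $\E\xi^4\leq4!\,4^4(e^{1/4}-1)<42^2$. H\"older's inequality
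$(\E\xi^2)^3\leq(\E|\xi|)^2\,\E\xi^4$ then gives $\E|\xi|\geq\eta^{3/2}/42$,
which is the first claim. We also have $\E|\xi|\leq\sqrt2$.

\emph{Fluctuations.} By the triangle inequality, $\frac1M\|\Ac(\Hm)\|_1$
differs from $\frac1M\sum_m|\xi_m|$ by at most $|\frac1M\sum_m\xi_m|$. It
therefore lies between the two averages
\[
S_\pm:=\frac1M\sum_{m=1}^M\big(|\xi_m|\pm\xi_m\big),
\]
both of which have mean $\E|\xi|\in[c_\alpha,\sqrt2]$. Let $Y:=|\xi|\pm\xi$ and
$|s|\leq1/8$. Since $|sY|\leq8|s|\cdot|\xi|/4$, the exponential series gives
\[
e^{sY}\leq1+sY+64s^2e^{|\xi|/4}.
\]
By~\eqref{eq:cosh}, $\E e^{|\xi|/4}<3$, and so
$\E e^{s(Y-\E Y)}\leq e^{200s^2}$. For $t:=c_\alpha/5$, Markov's inequality
with $s=\pm t/400$ shows that each of $S_+$ and $S_-$ is within $t$ of
$\E|\xi|$, except with probability at most $2e^{-Mt^2/800}=2e^{-c_0M}$.
\end{proof}

We now prove Prop.~\ref{prop:rip}. Put $k:=K_0$,
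$n:=\lceil10/c_\alpha\rceil$ and $p:=\frac1{\beta M}\|\B(\cdot)\|_1$, and
consider the integer images
\[
\Lambda:=\{\bs z\in\mathbb Z^N\cap\Sigma_k:\ \|\bs z\|_1\leq nk\}.
\]
Choosing $k$ pixels, their signs and their moduli, we find
\[
|\Lambda|\leq\binom Nk2^k\binom{nk+k}{k}
\leq\Big(2e(n+1)\,\frac{eN}{k}\Big)^k .
\]
With $c:=c_0/2$ and $C:=c^{-1}\ln(2e^2(n+1))$, condition~\eqref{eq:M} gives
$|\Lambda|\leq e^{cM}$. Note that $\frac45\sqrt{1/2}>\frac12$ and
$(\sqrt2+\frac15)\sqrt{3/2}<2$. By Lemma~\ref{lem:conc}, \eqref{eq:frob} and a
union bound, with probability at least $1-4e^{-cM}$,
\begin{equation}\label{eq:lattice}
\tfrac{c_\alpha}2\|\bs z\|\leq p(\bs z)\leq2\|\bs z\|
\quad\text{for all }\bs z\in\Lambda .
\end{equation}

Assume~\eqref{eq:lattice}, and scale a non-zero $\bs v\in\Sigma_k$ so that
$\|\bs v\|=n\sqrt k$. Then $\|\bs v\|_1\leq nk$, so rounding its entries toward
zero gives some $\bs z\in\Lambda$ with $\|\bs z\|\leq\|\bs v\|$. The error
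$\bs r:=\bs v-\bs z$ is $k$-sparse with entries in $[-1,1]$. Since $\Lambda$
contains $\Sigma_k\cap\{0,\pm1\}^N$, Lemma~\ref{lem:round} applies with
$\theta=1$ and $b=2$. It gives $\|\bs r\|\leq\|\bs v\|/n$ and
$p(\bs r)\leq2\|\bs v\|/n$. As $|p(\bs v)-p(\bs z)|\leq p(\bs r)$, we conclude
that
\[
\frac{c_\alpha}4\leq\frac{c_\alpha}2\Big(1-\frac1n\Big)-\frac2n
\leq\frac{p(\bs v)}{\|\bs v\|}\leq2+\frac2n\leq\frac{11}5 ,
\]
which is~\eqref{eq:rip}.\qed

\begin{remark*}
The resolution $1/n$ is proportional to $c_\alpha$ because the rounding error
is controlled by the upper isometry constant. The covering radius
in~\cite[App.~C]{LHSRJ}, set there to $1/4$, needs the same adjustment. This
affects only the value of $C$.
\end{remark*}

\end{document}
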